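# Limits of Dimension-Free Linear Convergence for Nonsmooth Convex Optimization under a Prescribed Smoothing Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing methods minimize a sum $f+h$ of nonsmooth convex functions through Moreau envelopes of the $L$-Lipschitz term $f$, with parameters $\mu_1,\mu_2,\dots$ given by a rule. Rahimi Baghbadorani, Grammatico and Mohajerin Esfahani recently proposed a family of rules aimed at both an optimal global rate and a linear local rate. We determine what such rules allow any deterministic method to achieve in the dimension-free worst case. Let $f+h$ be sharp with condition number $\kappa\ge12$, and put $S_N=\sum_{k\le N}\mu_k^{-1/2}$. If $S_N\to\infty$ and $S_{N+1}/S_N\to1$, the optimal error after $N$ proximal calls is of order $L^2/S_N^2$ for large $N$. For every rule, linear convergence requires exponentially small parameters. Geometric rules have a critical decay rate, which we locate up to an absolute factor. Below it, the optimal error eventually decays like $\mu_N$. Above it, the optimal error is $e^{-\Theta(N/\kappa^2)}$, as for subgradient methods. Finally, a nonincreasing rule that allows the rate $\mathcal O(1/N)$ without sharpness allows at best $N^{-3}$ with sharpness, and $\mu_k=1/k$ allows both.

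## 1. Introduction

Many problems in control and estimation have two nonsmooth terms, each with an inexpensive proximal operator. A standard approach replaces one term by its Moreau envelope and lowers the smoothing parameter during the run. A small parameter gives an accurate model, while a large one permits long steps. We ask which effects of this choice remain when the rest of the algorithm may be redesigned.

**Motivating example.** The accelerated method of [1] ties the smoothing parameter to the momentum and uses it as the stepsize. Its default rule at least halves the parameter in each iteration, until an optional floor is reached. An $\mathcal O(1/\varepsilon)$ complexity bound is stated there for a floor proportional to the accuracy $\varepsilon$, and local linear convergence is stated for the rule without a floor. Section 3.2 of [1] leaves open how to tune the decay, how to choose the initial parameter, and what is gained by separating the stepsize from the smoothing parameter.

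We study these questions for
$$
F^\star=\min_{x\in\mathbb R^n}F(x),\qquad F=f+h,\tag{1}
$$
where $f$ is convex and $L$-Lipschitz, $h$ is proper, closed and convex, and some minimizer satisfies $\|x^\star\|\le R$. The problem is *sharp* if
$$
F(x)-F^\star\ge\alpha\|x-x^\star\|\qquad\text{for all }x.\tag{2}
$$
For sharp problems we write $\kappa=L/\alpha$ and assume $\kappa\ge12$ throughout.

With suitable parameters, smoothing attains the rate $\mathcal O(1/N)$ [2, 3], which is optimal for proximal oracles [4]. Under sharpness, subgradient methods need $\mathcal O(\kappa^2\log(1/\varepsilon))$ iterations [5]. Restarted smoothing with geometrically decreasing parameters needs $\mathcal O(\kappa\log(1/\varepsilon))$ [6, 7]; see [8] for recent parameter-free restarts. These results do not say which parameters are necessary. Slow examples are known for particular splitting methods [9], but they do not constrain other methods.

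The closest work on prescribed parameters concerns a single function. For $h=0$, Güler's method has error $\mathcal O\big(R^2/(\sum_k\sqrt{\mu_k})^2\big)$ [10], and Jang, Das Gupta and Ryu [11] prove an exact lower bound for given proximal stepsizes. In that setting a larger parameter is always better. For (1), a parameter can be too large as well as too small. Our quantity $L^2/S_N^2$ has the form of Güler's bound for a dual problem. We show that it limits the primal error even under (2). Table 1 summarizes the consequences.

**Table 1.** Optimal deterministic, dimension-free error as $N\to\infty$ (Theorems 3.3–3.5). The threshold $\delta^\star$ is defined in (8).

| Smoothing rule | All problems (1) | Sharp problems |
|---|---|---|
| eventually constant | $\Theta(N^{-1})$ | $\Theta(N^{-2})$ |
| $\mu_1/k$ | $\Theta(N^{-1})$ | $\Theta(N^{-3})$ |
| $\mu_1e^{-\delta(k-1)}$, $0<\delta\le\delta^\star/400$ | $\Theta(N^{-1/2})$ | $\Theta(e^{-\delta N})$ |
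| $\mu_1e^{-\delta(k-1)}$, $\delta\ge10\delta^\star$ | $\Theta(N^{-1/2})$ | $e^{-\Theta(N/\kappa^2)}$ |

**Contributions.** All results concern deterministic methods and worst-case errors over all dimensions.

(i) **Linear convergence needs exponentially small parameters.** On sharp problems, no method has worst-case error below $\min\{\alpha R,L^2/(256S_N^2)\}$. This remains true under the $\infty$-local strong convexity assumption of [1]. The order is attained for large $N$ when $S_N\to\infty$ and $S_{N+1}/S_N\to1$ (Theorem 3.3).

(ii) **A threshold for geometric rules.** We locate, up to an absolute factor, the decay rate at which the optimal error stops following $\mu_N$. The formula includes the dependence on the initial parameter (Theorem 3.4).

(iii) **Global versus linear convergence.** A nonincreasing rule allows the rate $\mathcal O(1/N)$ on all problems exactly when $\inf_kk\mu_k>0$. The best rate that such a rule can allow on sharp problems is $N^{-3}$ (Theorem 3.5).

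**An unexpected observation.** Faster decay can make every method slower. For $\kappa\ge15$, the default rule of [1] without a floor allows only the rate $e^{-\Theta(N/\kappa^2)}$ on sharp problems. This holds for every initial parameter and every $R$. A slower rule allows $e^{-\Theta(N/\kappa)}$.

**Roadmap.** Section 2 recalls the smoothing rules and defines the oracle model. Section 3 gives an algorithm and derives the theorems from two lemmas, which are proved in Section 4.

**Notation.** Norms are Euclidean, $t_+=\max\{t,0\}$, and $f^*$ is the conjugate of $f$. We write $\operatorname{prox}_{\mu f}(z)=\arg\min_p f(p)+\|p-z\|^2/(2\mu)$. Following [1], $f$ is *$\infty$-locally strongly convex* at $x^\star$ if, for each $\rho>0$, the function $f-\frac\rho2\|\cdot\|^2$ is convex on some ball around $x^\star$.

## 2. State of the Art and Oracle Model

### 2.1 Smoothing rules

The Moreau envelope $f_\mu(z)=\min_p f(p)+\|p-z\|^2/(2\mu)$ satisfies
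$$
\nabla f_\mu(z)=\frac{z-\operatorname{prox}_{\mu f}(z)}{\mu}\in\partial f\big(\operatorname{prox}_{\mu f}(z)\big).
$$
A smoothed gradient and a proximal point therefore carry the same information. A *rule* is a positive sequence $(\mu_k)_{k\ge1}$. Nesterov [2] uses a constant rule, and Tran-Dinh [3] uses one of order $1/k$. The family in [1] is
$$
\mu_k=\max\left\{b\mu_{k-1}\left(\frac{b(a-1)+a}{a-1}\,\frac{\beta_k^2}{\beta_{k-1}^2}-1\right)^{-1},\ c\right\},\tag{3}
$$
where $a>1$, $b>0$, $c\ge0$ and $\beta_k=\frac12\big(1+(1+4\beta_{k-1}^2)^{1/2}\big)$. Its default is $(a,b)=(2,1)$.

### 2.2 Methods with a prescribed rule

An *$N$-call method* is a deterministic procedure that knows $n$, $N$, $L$, $R$, the rule, and the whole function $h$. For sharp problems it also knows $\alpha$. Its $k$-th call, $k\le N$, returns $\operatorname{prox}_{\mu_kf}(z_k)$ at a point $z_k$ of its choice. It may also evaluate $f$ any number of times, provided that this number is bounded independently of $n$ and the instance. It then outputs a point $\hat x$. Stepsizes, momentum, memory and computation are unrestricted.

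Let $\mathcal E_N$ be the infimum over these methods of the supremum of $F(\hat x)-F^\star$ over all problems (1) in all dimensions. Define $\mathcal E_N^{\rm sh}$ in the same way for the problems satisfying (2).

## 3. Proposed Algorithm and Complexity Analysis

### 3.1 Algorithm

We measure the *value* of a call with parameter $\mu$, for the target accuracy $\varepsilon$, by
$$
w(\mu)=\min\left\{\max\left\{\frac{\varepsilon^2}{L^2R^2},\frac{\sqrt{\mu\varepsilon}}{R}\right\},\ \frac{\varepsilon}{LR},\ \frac1L\sqrt{\frac\varepsilon\mu}\right\},\qquad W_N=\sum_{k\le N}w(\mu_k).\tag{4}
$$
Replacing $F(x)$ by $F(Rx)/(LR)$, $\mu$ by $\mu L/R$, and $\varepsilon$ by $\varepsilon/(LR)$ preserves $w$ and gives $L=R=1$. We state the algorithm in these units.

> **Algorithm 1: Splitting with prescribed smoothing parameters**
>
> Input: $\varepsilon\in(0,1]$ and the rule. Set $A_0=0$ and $x_0=u_0=\bar p_0=\bar g_0=0$. For $k=1,\dots,N$:
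>
> 1. If $\mu_k\le\varepsilon^3$, set $\lambda_k=\varepsilon/8$ and $\sigma_k=\mu_k$. Otherwise put $m_k=\min\{\mu_k,1/\mu_k\}$, and let $\lambda_k$ be the smaller of $1/2$ and the positive root of $2\lambda^2=m_k(A_{k-1}+\lambda)$. In this case set $\sigma_k=2\lambda_k$ if $\mu_k\le1$, and $\sigma_k=1/(2\lambda_k)$ if $\mu_k>1$.
> 2. Set $A_k=A_{k-1}+\lambda_k$ and $t_k=x_{k-1}+\sigma_ku_{k-1}$.
> 3. If $\mu_k\le1$, set $g_k=\nabla f_{\mu_k}\big(\bar p_{k-1}+\frac{\mu_k}{\sigma_k}(t_k-\bar p_{k-1})\big)$ and $p_k=t_k-\sigma_kg_k$. If $\mu_k>1$, set $p_k=\operatorname{prox}_{\mu_kf}\big(t_k+(\mu_k-\sigma_k)\bar g_{k-1}\big)$ and $g_k=(t_k-p_k)/\sigma_k$.
> 4. Set $y_k=\operatorname{prox}_h(x_{k-1}-u_{k-1})$ and $v_k=x_{k-1}-u_{k-1}-y_k$.
> 5. Set $x_k=x_{k-1}-\lambda_k(g_k+v_k)$. Let $u_k$ be the projection of $u_{k-1}+\lambda_k(y_k-p_k)$ onto the unit ball.
> 6. Set $(\bar p_k,\bar g_k,\bar y_k)=A_k^{-1}\sum_{i\le k}\lambda_i(p_i,g_i,y_i)$.
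>
> Output: $\bar y_N$.

The primal–dual update follows projective splitting [12]. Step 3 lets a call with parameter $\mu_k$ stand in for a call with parameter $\sigma_k$. It interpolates between the two ways of placing the proximal step in an accelerated method [13, 14], applied to $f$ or to $f^*$.

**Lemma 3.1 (Optimality gap).** *If $0<\varepsilon\le LR$ and $W_N\ge32$, then Algorithm 1 returns a point with error at most $\varepsilon$.*

For sharp problems we restart the algorithm, as in [6, 7]. Stage $s=0,1,\dots$ is centered at the output of the previous stage, or at the origin if $s=0$. It uses the radius $R_s=2^{-s}R$ and the accuracy $\varepsilon_s=\alpha R_s/2$. A call in this stage has value
$$
w_s(\mu)=\min\left\{\max\left\{\frac1{4\kappa^2},\sqrt{\frac{\alpha\mu}{2R_s}}\right\},\ \frac1{2\kappa},\ \frac1L\sqrt{\frac{\varepsilon_s}{\mu}}\right\}.\tag{5}
$$
The stage ends once these values add up to at least $32$. By Lemma 3.1 and (2), its output is within $R_{s+1}$ of $x^\star$. Let $T_s$ be the total number of calls made by the end of stage $s$. It does not depend on the instance, and
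$$
N\ge T_s\quad\Longrightarrow\quad\mathcal E_N^{\rm sh}\le\varepsilon_s.\tag{6}
$$

### 3.2 Lower bounds and optimal rates

**Lemma 3.2 (Lower bounds).** *The following hold for every rule and every $N\ge1$.*

*(i) If $0<\varepsilon\le LR/4$ and $W_N\le1/16$, then $\mathcal E_N\ge3\varepsilon/2$.*

*(ii) $\mathcal E_N^{\rm sh}\ge\min\{\alpha R,\ L^2/(256S_N^2)\}$. This remains true if $f$ is also required to be $\infty$-locally strongly convex at $x^\star$.*

*(iii) $\mathcal E_N^{\rm sh}\ge E_{N+1}$, where $E_1=\alpha R$ and*
$$
E_{k+1}=(1-6\rho_k)E_k,\qquad\rho_k=\min\left\{\kappa^{-1},\max\left\{\kappa^{-2},\alpha\sqrt{\mu_k/E_k}\right\}\right\}.\tag{7}
$$

Part (i) matches Lemma 3.1 up to the constant in the condition on $W_N$. By part (ii), linear convergence requires $S_N$ to grow exponentially, so $\min_{k\le N}\mu_k$ must be exponentially small. Our first theorem shows that part (ii) is tight for slowly varying rules. Below, the meaning of "large $N$" may depend on the rule and on $L,R,\alpha$.

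**Theorem 3.3 (Subexponential rules).** *Let $\kappa\ge12$, $S_N\to\infty$ and $S_{N+1}/S_N\to1$. Then, for all large $N$,*
$$
\left(\frac{L}{16S_N}\right)^2\le\mathcal E_N^{\rm sh}\le\left(\frac{354L}{S_N}\right)^2.
$$
*In particular, $\mathcal E_N^{\rm sh}=\Theta(cL^2/N^2)$ if $\mu_k=c$ for all large $k$.*

**Proof.** The lower bound is Lemma 3.2(ii). For the upper bound, let $K_s$ be the first index with $S_{K_s}\ge250L/\sqrt{\varepsilon_s}$. The assumptions give $S_{K_s}\sqrt{\varepsilon_s}/L\to250$. Consider the numbers
$$
b_k=\frac{\sqrt{\varepsilon_s}}{L}(S_k-S_{k-1}),\qquad K_{s-1}<k\le K_s.
$$
As $s\to\infty$, their maximum tends to zero and their sum tends to $250(1-2^{-1/2})>73$. For large $s$, this block therefore splits into two consecutive parts with sums at least $32$. Moreover, (5) gives $w_{s'}(\mu_k)\ge b_k$ for every $s'\le s$.

Hence either stage $s$ is complete by call $K_s$, or at least two stages end within the block. Any delay thus shrinks from one block to the next, and $T_s\le K_s$ for all large $s$. For $K_s\le N<K_{s+1}$, (6) yields $\mathcal E_N^{\rm sh}\le2\varepsilon_{s+1}<2(250L/S_N)^2$. ∎

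For geometric rules, the critical decay rate is
$$
\delta^\star=\min\left\{\frac1\kappa,\ \max\left\{\frac1{\kappa^2},\sqrt{\frac{\alpha\mu_1}{R}}\right\}\right\}.\tag{8}
$$

**Theorem 3.4 (Threshold for geometric rules).** *Let $\kappa\ge12$.*

*(i) If $0<\delta\le\delta^\star/400$ and $\delta/2\le\log(\mu_k/\mu_{k+1})\le\delta$ for all $k$, then for all large $N$,*
$$
(\delta L/80)^2\mu_N\le\mathcal E_N^{\rm sh}\le(192\,\delta L)^2\mu_N.
$$

*(ii) If $\log(\mu_k/\mu_{k+1})\ge10\delta^\star$ for all $k$, then for all large $N$,*
$$
\alpha R\,e^{-10N/\kappa^2}\le\mathcal E_N^{\rm sh}\le\alpha R\,e^{-N/(200\kappa^2)}.
$$

**Proof.** (i) We have $S_N\le\mu_N^{-1/2}/(1-e^{-\delta/4})\le5/(\delta\sqrt{\mu_N})$, so Lemma 3.2(ii) gives the lower bound.

For the upper bound put $m=\lfloor1/(2\delta)\rfloor$ and $\nu=96\delta$. Then $m\nu\ge32$, $\nu\le1/(4\kappa)$, and $\mu_{k+m}\ge e^{-1/2}\mu_k\ge\mu_k/2$. Let $K_s$ be the number of indices with $\mu_k>\varepsilon_s/(\nu L)^2$, and set
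$$
D_s=m+\max\{sm,K_s\}.
$$
If $K_{s-1}>0$, then $K_s\ge K_{s-1}+m$. It follows that $D_{s-1}\le D_s-m$ for every $s\ge1$.

We claim that $w_s(\mu_k)\ge\nu$ whenever $D_s-m<k\le D_s$. The second entry of (5) is at least $\nu$, and so is the third because $k>K_s$. If $\delta\le1/(400\kappa^2)$, the first entry is also at least $\nu$. Otherwise $\sqrt{\alpha\mu_1/R}\ge400\delta\ge2\nu$. The two possible values of $D_s$ give
$$
\mu_k\ge\mu_{D_s}\ge\min\left\{2^{-s-1}\mu_1,\frac{\varepsilon_s}{2\nu^2L^2}\right\},
\qquad\text{so}\qquad
\frac{\alpha\mu_k}{2R_s}\ge\min\left\{\frac{\alpha\mu_1}{4R},\frac1{8\kappa^2\nu^2}\right\}\ge\nu^2.
$$
This proves the claim, and induction gives $T_s\le D_s$.

Since $\mu_{1+sm}\ge e^{-s/2}\mu_1$ and $e^{-1/2}>1/2$, we have $D_s=K_s+m$ for large $s$. If $D_s\le N<D_{s+1}$, then $\mu_N\ge\varepsilon_{s+1}/(2\nu^2L^2)$. By (6), $\mathcal E_N^{\rm sh}\le\varepsilon_s\le(2\nu L)^2\mu_N$.

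(ii) In (7) we have $\rho_1=\delta^\star$. Also, $1-6\rho\ge e^{-9\rho}$ on $[0,1/12]$. Induction therefore gives $\rho_k\le\delta^\star$ and $\mu_{k+1}/E_{k+1}\le e^{-\delta^\star}\mu_k/E_k$. Thus $\rho_k=\kappa^{-2}$ for all large $k$, and Lemma 3.2(iii) gives the lower bound.

For the upper bound put $m=\lceil128\kappa^2\rceil$. Let $K_s$ now count the indices for which the third entry of (5) is below $1/(4\kappa^2)$. Since $\mu_{k+m}\le\mu_k/2$, we have $K_s\le K_0+sm$. Each call after $K_s$ has $w_s(\mu_k)\ge1/(4\kappa^2)$, so $T_s\le K_0+(s+1)m$ by induction. Finally, use (6) and $(\log2)/m>1/(200\kappa^2)$. ∎

The last theorem compares the two problem classes. Its implied constants may depend on the rule and on $L,R,\alpha$.

**Theorem 3.5 (Global versus linear convergence).**

*(i) Every rule has $\mathcal E_N=\Omega(1/N)$. A nonincreasing rule has $\mathcal E_N=\mathcal O(1/N)$ if and only if $\inf_kk\mu_k>0$. This condition is also sufficient for every bounded rule.*

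*(ii) If $\sum_k\sqrt{\mu_k}<\infty$, then $\mathcal E_N=\Theta(N^{-1/2})$.*

*(iii) Let $\kappa\ge12$. A nonincreasing rule with $\mathcal E_N=\mathcal O(1/N)$ has $\mathcal E_N^{\rm sh}=\Omega(N^{-3})$. The rule $\mu_k=\mu_1/k$ attains both orders.*

**Proof.** Take $L=R=1$.

(i) The first claim, known from [4], follows from Lemma 3.2(i) with $\varepsilon=1/(16N)$. Suppose that $c'/k\le\mu_k\le C'$, and take $\varepsilon=C/N$. Each of the first $N$ calls has value at least
$$
\min\left\{\sqrt{c'C}/N,\ C/N,\ \sqrt{C/(C'N)}\right\}.
$$
This is at least $32/N$ when $C$ is large, so Lemma 3.1 applies for $N\ge C$.

Conversely, let the rule be nonincreasing and suppose that $\mathcal E_N\le C/N$ for large $N$, with $C$ a positive integer. For large $k\ge C$, take $N=64Ck$ and $\varepsilon=1/(64k)$. Lemma 3.2(i) gives
$$
\frac1{16}<W_N\le k\varepsilon+N\big(\varepsilon^2+\sqrt{\mu_k\varepsilon}\big)\le\frac1{32}+8C\sqrt{k\mu_k}.
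$$
Hence $\inf_kk\mu_k>0$.

(ii) The rule is bounded. For small $\varepsilon$ we therefore have $N\varepsilon^2\le W_N\le N\varepsilon^2+\sqrt\varepsilon\sum_k\sqrt{\mu_k}$. Apply Lemma 3.1 with $\varepsilon=6/\sqrt N$, and Lemma 3.2(i) with $\varepsilon=1/(6\sqrt N)$.

(iii) Part (i) gives $S_N=\mathcal O(N^{3/2})$, so Lemma 3.2(ii) proves the lower bound. For $\mu_k=\mu_1/k$, use part (i) and Theorem 3.3. ∎

**Remark 3.6 (Tuning the rule (3)).** Let $c=0$. Since $\beta_k/\beta_{k-1}>1$ and this ratio tends to $1$, the quantity $\log(\mu_{k-1}/\mu_k)$ tends from above to
$$
\delta_\infty=\log\left(1+\frac1{b(a-1)}\right).
$$

- If $\delta_\infty\ge10/\kappa$, Theorem 3.4(ii) applies for every $\mu_0$. This includes the default rule when $\kappa\ge15$.
- If $\delta_\infty\ge10/\kappa^2$, it applies for all sufficiently small $\mu_0$.
- If $\delta_\infty\le1/(800\kappa)$ and $\mu_0$ is sufficiently large, the error $\mathcal O(\mu_N)$ is attainable. To see this, discard an initial number of calls that does not depend on $\mu_0$, and apply Theorem 3.4(i) with $\delta=2\delta_\infty$.

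The best exponent that this family allows on sharp problems is thus of order $1/\kappa$, and it is obtained with $b(a-1)$ of order $\kappa$. If $c>0$, the rule is eventually constant and Theorem 3.3 applies.

**Remark 3.7 (Adaptive parameters).** The proof of Lemma 3.2(ii) also applies if the $k$-th call uses any adaptively chosen parameter $\mu\ge\mu_k$. Consider, for instance, Douglas–Rachford splitting with its parameter bounded below. No deterministic restart, averaging or extrapolation scheme gives it a dimension-free rate better than $N^{-2}$ under (2) alone.

### 3.3 Further discussion, limitations, and future directions

**The gain from a free stepsize.** The error bound in [1, Lemma 3.1] contains the bias term $L^2\mu_N/2$. On sharp problems, the optimal replacement is of order $L^2/S_N^2$ in the settings of Theorems 3.3 and 3.4(i). This gains a factor of order $N^2$ for a constant rule, but only $\delta^{-2}$ for a geometric rule.

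**Limitations.** The hard instances and their dimensions depend on $N$. Our results therefore do not decide the asymptotic behavior on one fixed problem, which is the subject of [1, Theorem 3.4]. We do not use that theorem. Only Lemma 3.2(ii) is proved under the additional $\infty$-local strong convexity assumption. The upper bounds are for Algorithm 1 and its restarts, which need $L$, $R$ and, in the sharp case, $\alpha$. They are not guarantees for the iteration in [1].

**Future directions.** We have not treated randomized methods or optimized the constants. The order of $\mathcal E_N^{\rm sh}$ for arbitrary irregular rules also remains open.

## 4. Technical Proofs

### 4.1 Details of the upper bound

**Lemma 4.1 (Averaging).** *Let $\psi$ be proper, closed and convex, and let $0<\tau\le s\le1$. If $v\in\partial\psi(z)$ with $z=(1-s)\bar z+sz'$, then, with the convention $0\cdot\infty=0$,*
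$$
\psi\big((1-\tau)\bar z+\tau z'\big)\le(1-\tau)\psi(\bar z)+\tau\big(\langle v,z'\rangle-\psi^*(v)\big).
$$

**Proof.** The affine minorant $\ell=\langle v,\cdot\rangle-\psi^*(v)$ equals $\psi$ at $z$. Hence $\psi(z)\le(1-s)\psi(\bar z)+s\ell(z')$. Now apply convexity to $(1-\tau)\bar z+\tau z'=(1-\tau/s)\bar z+(\tau/s)z$. ∎

**Proof of Lemma 3.1.** Take $L=R=1$, and put $\tau_k=\lambda_k/A_k$. Let $s_k=1$ if $\mu_k\le\varepsilon^3$, and $s_k=m_k/(2\lambda_k)$ otherwise. In the second case, Step 1 ensures $m_k\le2\lambda_k$ and $2\lambda_k^2\le m_kA_k$. Thus $\tau_k\le s_k\le1$ in both cases. Step 3 gives
$$
g_k\in\partial f\big((1-s_k)\bar p_{k-1}+s_kp_k\big)\quad\text{if }\mu_k\le1,
$$
$$
p_k\in\partial f^*\big((1-s_k)\bar g_{k-1}+s_kg_k\big)\quad\text{if }\mu_k>1.
$$
Apply Lemma 4.1 to $f$ in the first case and to $f^*$ in the second, and apply convexity to the other function. This yields
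$$
f(\bar p_k)+f^*(\bar g_k)\le(1-\tau_k)\big(f(\bar p_{k-1})+f^*(\bar g_{k-1})\big)+\tau_k\langle p_k,g_k\rangle.
$$
Since $\tau_1=1$, we obtain $A_N\big(f(\bar p_N)+f^*(\bar g_N)\big)\le\sum_k\lambda_k\langle p_k,g_k\rangle$.

Choose $u$ in the unit ball with $\langle u,\bar y_N-\bar p_N\rangle=\|\bar y_N-\bar p_N\|$. We have
$$
f(\bar y_N)\le f(\bar p_N)+\langle u,\bar y_N-\bar p_N\rangle,\qquad
f(x^\star)\ge\langle\bar g_N,x^\star\rangle-f^*(\bar g_N).
$$
Together with $v_k\in\partial h(y_k)$ and the convexity of $h$, these inequalities give
$$
A_N\big(F(\bar y_N)-F^\star\big)\le\sum_k\lambda_kG_k,
$$
where $G_k=\langle g_k,p_k-x^\star\rangle+\langle v_k,y_k-x^\star\rangle+\langle u,y_k-p_k\rangle$.

Put $r=g_k-u_{k-1}$ and $r'=v_k+u_{k-1}$. Then $p_k=x_{k-1}-\sigma_kr$ and $y_k=x_{k-1}-r'$, so
$$
G_k=-\sigma_k\|r\|^2-\|r'\|^2+\langle r+r',x_{k-1}-x^\star\rangle-\langle\sigma_kr-r',u_{k-1}-u\rangle.
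$$
Let $H_k=\frac12\|x_k-x^\star\|^2+\frac12\|u_k-u\|^2$. Expand Step 5, use the nonexpansiveness of the projection, and bound
$$
\tfrac12\|r+r'\|^2+\tfrac12\|\sigma_kr-r'\|^2\le(1+\sigma_k^2)\|r\|^2+2\|r'\|^2.
$$
The result is
$$
\lambda_kG_k\le H_{k-1}-H_k+\lambda_k\big[\lambda_k(1+\sigma_k^2)-\sigma_k\big]\|r\|^2+\lambda_k(2\lambda_k-1)\|r'\|^2.
$$
The last term is nonpositive. If $\mu_k>\varepsilon^3$, the bracket is nonpositive because $2\lambda_k=\min\{\sigma_k,1/\sigma_k\}$. Otherwise the bracket is at most $\varepsilon/8$, and $\|r\|\le2$. Since $H_0\le1$, summation gives
$$
F(\bar y_N)-F^\star\le1/A_N+\varepsilon/2.
$$

It remains to show that $A_N\ge2/\varepsilon$. Suppose not. Then $\pi_k=\sqrt{\varepsilon A_k/2}<1$ for $k\le N$, and $\pi_k-\pi_{k-1}\ge\varepsilon\lambda_k/(4\pi_k)$. This increment is at least:

- $\varepsilon^2/32$ if $\mu_k\le\varepsilon^3$;
- $\varepsilon/8$ if $\lambda_k=1/2$;
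- $\sqrt{m_k\varepsilon}/4$ if $\lambda_k$ is the root in Step 1.

In each case it is at least $w(\mu_k)/32$. Thus $\pi_N\ge W_N/32\ge1$, a contradiction. ∎

### 4.2 Two tools for the lower bounds

Write $\mathbb R^n=V\oplus V^\perp$ with $\dim V=n/2$. Let $P$ be the projection onto $V$, and let $h$ be the indicator of $V$. We may assume that the output belongs to $V$, since otherwise its error is infinite.

A *frame* consists of orthonormal vectors $e_1,\dots,e_{N+1}\in V$ and $d_1,\dots,d_{N+1}\in V^\perp$. Put
$$
Z_k=\{z:\ z\perp e_j,d_j\ \text{for all }j>k\}.
$$
Each function $f$ below is built from a frame and is *equivariant*: applying an orthogonal map $U$ with $UV=V$ to the frame replaces $f$ by $f\circ U^{-1}$. We call $f$ a *chain* if
$$
z\in Z_{k-1}\quad\Longrightarrow\quad\operatorname{prox}_{\mu_kf}(z)\in Z_k\qquad(1\le k\le N).
$$
The first tool is the standard resisting-oracle argument [15, 4, 16].

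**Lemma 4.2 (Hiding the last direction).** *Fix a method and an equivariant chain in the problem class. For sufficiently large $n$, there is a frame for which all queried points, all returned points and the output belong to $Z_N$.*

**Proof.** Run the method with a provisional frame. We maintain two properties: after $k$ calls, all points seen so far belong to $Z_k$, and all answers are correct for the current frame.

Suppose that the method now names a point $z$, for a call, an evaluation or the output. Choose new vectors $e_j,d_j$, $j>k$, that complete the first $k$ pairs to a frame and are orthogonal to $z$ and all earlier points. This is possible for large $n$, since the number of points is bounded independently of $n$.

Both the old and the new vectors are orthogonal to the earlier points and the first $k$ pairs. Some orthogonal map preserving $V$ therefore sends the old frame to the new one and fixes the earlier points. By equivariance, all earlier answers remain correct. Now $z\in Z_k$, and if $z$ is used in a call, the answer belongs to $Z_{k+1}$. ∎

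To verify the chain property, we use an immediate consequence of the definition of the proximal operator:
$$
f\ge\tilde f,\quad p=\operatorname{prox}_{\mu\tilde f}(z),\quad f(p)=\tilde f(p)\quad\Longrightarrow\quad p=\operatorname{prox}_{\mu f}(z).\tag{9}
$$

The second tool is related to the shifted maxima in [15, 17] and the interpolating constructions in [18, 11]. Given $c_j\in\mathbb R$ and $\gamma_j,\eta_j,q_j\ge0$, define
$$
\xi_j=-\gamma_je_j+\eta_jd_j+2\sum_{i<j}\eta_id_i,\qquad
\phi_k(z)=\max_{\theta\in\Theta_k}\sum_{j\le k}\Big(\theta_j\big(c_j+\langle\xi_j,z\rangle\big)-\frac{q_j}2\theta_j^2\Big).
$$
Here $\Theta_k\subset\mathbb R_+^k$ is defined either by $\sum_j\theta_j\le1$ for all $k$, or by $\sum_j\theta_j=1$ for all $k$. In both cases $\phi_k\le\phi_{N+1}$.

**Lemma 4.3 (One pair of directions per call).** *Suppose that*
$$
c_k-c_{k+1}\ge\big(q_k+\mu_k(\gamma_k^2-\eta_k^2)\big)_+\qquad(1\le k\le N).\tag{10}
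$$
*If $k\le N$, $z\in Z_{k-1}$ and $p=\operatorname{prox}_{\mu_k\phi_k}(z)$, then $p\in Z_k$ and $\phi_{N+1}(p)=\phi_k(p)$.*

**Proof.** The maximizers defining $\phi_k(p)$ form a convex set. The subdifferential formula for a maximum therefore gives $p=z-\mu_k\sum_{j\le k}\theta_j\xi_j$ for one such maximizer $\theta$. Hence $p\in Z_k$, and for $j>k$,
$$
\langle\xi_j-\xi_k,p\rangle=\langle\gamma_ke_k+\eta_kd_k,p\rangle=\mu_k\theta_k(\gamma_k^2-\eta_k^2).
$$
Extend $\theta$ by zeros, and let $J$ be the concave objective defining $\phi_{N+1}(p)$. For $j>k$, condition (10) gives
$$
\partial_jJ(\theta)-\partial_kJ(\theta)=c_j-c_k+\theta_k\big(q_k+\mu_k(\gamma_k^2-\eta_k^2)\big)\le0.
$$
Given $\theta'\in\Theta_{N+1}$, move all its mass beyond index $k$ to index $k$, and call the result $\theta''$. Then
$$
\langle\nabla J(\theta),\theta'-\theta\rangle\le\langle\nabla J(\theta),\theta''-\theta\rangle\le0,
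$$
where the last inequality is optimality over $\Theta_k$. Thus $\theta$ also maximizes $J$ over $\Theta_{N+1}$. ∎

### 4.3 Details of the lower bounds

**Proof of Lemma 3.2(i).** Take $L=R=1$ and write $w_k=w(\mu_k)$. Let $f=\phi_{N+1}$ with the constraint $\sum_j\theta_j\le1$. Set $c_1=2\varepsilon$ and $c_{k+1}=c_k-\varepsilon w_k/2$, and choose the other coefficients as follows.

| Case | $\gamma_k^2$ | $\eta_k^2$ | $q_k$ |
|---|---|---|---|
| $k\le N$, $\mu_k\le\varepsilon$ | $\varepsilon^2/(2w_k)$ | $0$ | $0$ |
| $k\le N$, $\varepsilon<\mu_k\le1/\varepsilon$ | $\varepsilon/2$ | $\varepsilon/2$ | $0$ |
| $k\le N$, $\mu_k>1/\varepsilon$ | $0$ | $w_k/2$ | $\varepsilon/(2w_k)$ |
| $k=N+1$ | $1/2$ | $0$ | $0$ |

In the first case, $w_k\ge\varepsilon^2$ and $w_k^2\ge\mu_k\varepsilon$, so $\mu_k\gamma_k^2\le\varepsilon w_k/2$. In the second, $w_k=\varepsilon$ and $\gamma_k=\eta_k$. In the third, $w_k^2=\varepsilon/\mu_k$, so $q_k=\mu_k\eta_k^2$. Thus (10) holds, and $f$ is a chain by Lemma 4.3 and (9). It is $1$-Lipschitz because $\|\xi_j\|^2\le1/2+2W_N\le1$.

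Set $x^\star=\sum_{j:\gamma_j>0}(c_j/\gamma_j)e_j$. Then $\|x^\star\|^2\le8W_N+8\varepsilon^2\le1$. The terms with $\gamma_j>0$ vanish at $x^\star$, and the other terms are constant on $V$. Therefore $x^\star$ minimizes $F$, and
$$
F^\star\le\sum_{j:\gamma_j=0}\frac{c_j^2}{2q_j}\le4\varepsilon W_N\le\frac\varepsilon4.
$$
For the frame from Lemma 4.2, the output lies in $V\cap Z_N$. Hence $F(\hat x)\ge c_{N+1}\ge2\varepsilon-\varepsilon/32$, and its error exceeds $3\varepsilon/2$. ∎

**Proof of Lemma 3.2(ii).** Put
$$
r=\min\left\{R,\frac{L^2}{256\alpha S_N^2}\right\},\qquad x^\star=re_{N+1}.
$$
Use the constraint $\sum_j\theta_j=1$, and take $c_j=\gamma_j=0$ for all $j$. Set
$$
\eta_j^2=\frac{L^2}{8S_N\sqrt{\mu_j}},\quad q_j=\mu_j\eta_j^2\quad(j\le N),\qquad\eta_{N+1}=q_{N+1}=0.
$$
Condition (10) holds, and it continues to hold when a call uses a parameter larger than $\mu_k$. Define $B(z)=2\alpha(r+\|Pz\|)$ and
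$$
f(z)=\max_{\theta\in\Theta_{N+1}}\Big\{(1-\theta_{N+1})B(z)+2\alpha\theta_{N+1}\|Pz-x^\star\|+\sum_j\Big(\theta_j\langle\xi_j,z\rangle-\frac{q_j}2\theta_j^2\Big)\Big\}.
$$
Here $\xi_j\in V^\perp$ and $\|\xi_j\|^2\le4\sum_i\eta_i^2=L^2/2$. Thus $f$ is convex, with Lipschitz constant at most $(4\alpha^2+L^2/2)^{1/2}<L$.

*Chain property.* For $k\le N$, the triangle inequality gives $B+\phi_k\le f\le B+\phi_{N+1}$. Let $z\in Z_{k-1}$ and $p=\operatorname{prox}_{\mu_k(B+\phi_k)}(z)$. This proximal problem separates over $V\oplus V^\perp$. The $V$-component of $p$ is a multiple of $Pz$, and its other component is that of $\operatorname{prox}_{\mu_k\phi_k}(z)$. Lemma 4.3 gives $p\in Z_k$ and $f(p)=B(p)+\phi_k(p)$. By (9), $f$ is a chain.

*Sharpness.* At $x^\star$, the maximized expression is $\sum_{j\le N}(4\alpha r\theta_j-q_j\theta_j^2/2)$. Its unconstrained maximizer $\theta_j^\star=4\alpha r/q_j$ has total mass
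$$
\vartheta=32\alpha rS_N^2/L^2\le1/8.
$$
It is therefore feasible with $\theta^\star_{N+1}=1-\vartheta$. Put $\Lambda=\sum_j\theta_j^\star\xi_j\in V^\perp$. Using $\theta^\star$ at an arbitrary point gives
$$
\begin{aligned}
f(z)-f(x^\star)-\langle\Lambda,z\rangle&\ge2\alpha\vartheta(\|Pz\|-r)+2\alpha(1-\vartheta)\|Pz-x^\star\|\\
&\ge\tfrac32\alpha\|Pz-x^\star\|.
\end{aligned}\tag{11}
$$
Thus (2) holds. For the frame from Lemma 4.2, we have $\hat x\perp x^\star$, so the error is at least $\alpha r$.

*Local strong convexity.* Let $\chi(z)=\int_0^{\|z\|}\min\{\sqrt s,1\}\,ds$. This function is convex, nonnegative and $1$-Lipschitz. It equals $\frac23\|z\|^{3/2}$ near the origin, so it is $\infty$-locally strongly convex there. Keep the frame just obtained, and set
$$
\hat f(z)=\max\big\{f(z),\ f(x^\star)+\langle\Lambda,z\rangle+\alpha\|Pz-x^\star\|+t+t\chi(z-x^\star)\big\}.
$$
Each of the finitely many queried or returned points has $Pz\ne x^\star$. By (11), for small $t>0$ the function $\hat f$ agrees with $f$ at all these points. For small $t$ it is also $L$-Lipschitz. By (9), the method receives the same answers and returns the same output.

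The second entry of the maximum dominates near $x^\star$, so $\hat f$ is $\infty$-locally strongly convex there. That entry also shows that $\hat f+h$ satisfies (2). The error is again at least $\alpha r$. ∎

**Proof of Lemma 3.2(iii).** This construction discounts earlier directions, which keeps the Lipschitz constant bounded over arbitrarily many scales. For $j\le N+1$, put $\omega_j=5\rho_j\le5/12$ and $\gamma_j=\alpha/\sqrt{\omega_j}$. Let $\eta_j=\gamma_j$ if $\rho_j=1/\kappa$, and $\eta_j=0$ otherwise. In the latter case, (7) gives $\mu_j\gamma_j^2\le\rho_jE_j/5$. In both cases,
$$
E_{j+1}\le(1-\omega_j)\big(E_j-\mu_j(\gamma_j^2-\eta_j^2)\big).\tag{12}
$$
Starting from $\Lambda_1=0$, define
$$
\Lambda_{j+1}=(1-\omega_j)(\Lambda_j+2\eta_jd_j),\qquad\ell_j(z)=E_j+\langle\Lambda_j+\eta_jd_j-\gamma_je_j,z\rangle.
$$
Let $t_j=E_j/\gamma_j$, $x^\star=\sum_jt_je_j$ and $K=\{\sum_js_je_j:s_j\le t_j\}$. The hard function is
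$$
f=\max_{j\le N+1}\varphi_j+\psi,\qquad
\varphi_j=\Big((\ell_j)_+^2+\sum_{i<j}\omega_i(\ell_i)_+^2\Big)^{1/2},\qquad
\psi(z)=\alpha\operatorname{dist}(Pz,K).
$$
All these functions are convex.

*Lipschitz constant.* Fix a vector $z$. Convexity of the square and $\eta_j^2/\omega_j\le L^2/25$ give
$$
\langle\Lambda_{j+1},z\rangle^2\le(1-\omega_j)\langle\Lambda_j,z\rangle^2+\frac{4L^2}{25}\langle d_j,z\rangle^2.
$$
Summation yields
$$
\langle\Lambda_j,z\rangle^2+\sum_{i<j}\omega_i\langle\Lambda_i,z\rangle^2\le(2L/5)^2\|z\|^2.
$$
The vectors $\eta_id_i-\gamma_ie_i$ are mutually orthogonal and have squared norms at most $L^2/5$. Each $\varphi_j$ is therefore $(2/5+1/\sqrt5)L$-Lipschitz. Since $\alpha\le L/12$, the function $f$ is $L$-Lipschitz.

*Sharpness and radius.* For $x\in V$, we have $\omega_i\ell_i(x)_+^2=\alpha^2(t_i-\langle e_i,x\rangle)_+^2$. Hence
$$
f(x)^2\ge\varphi_{N+1}(x)^2+\psi(x)^2\ge\alpha^2\|x-x^\star\|^2.
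$$
As $f\ge0$ and $f(x^\star)=0$, this proves (2) with $F^\star=0$. Moreover, by (12),
$$
\alpha^2\|x^\star\|^2=\sum_j\omega_jE_j^2\le\sum_j(E_j^2-E_{j+1}^2)\le\alpha^2R^2.
$$

*Chain property.* Let $k\le N$, $z\in Z_{k-1}$, $\tilde f=\max_{j\le k}\varphi_j+\psi$ and $p=\operatorname{prox}_{\mu_k\tilde f}(z)$. As a function of $(\ell_1,\dots,\ell_k)$, the maximum is convex, and it is nondecreasing and $1$-Lipschitz in each argument. Thus
$$
p=z-\mu_k\Big(\sum_{i\le k}\theta_i\nabla\ell_i+v\Big),\qquad\theta_i\in[0,1],\quad v\in\partial\psi(p)\subset V.
$$
The function $\psi$ is nondecreasing in the $e_j$-coordinate, and is independent of that coordinate below $t_j$. Therefore $\langle v,e_j\rangle\ge0$, with equality if $\langle e_j,p\rangle<t_j$.

For $j>k$, we get $\langle e_j,p\rangle=-\mu_k\langle v,e_j\rangle\le0<t_j$, which forces $\langle e_j,p\rangle=0$. Also $\langle d_j,p\rangle=0$. Hence $p\in Z_k$. At index $k$, we have $\langle e_k,p\rangle\le\mu_k\theta_k\gamma_k$ and $\langle d_k,p\rangle=-\mu_k\theta_k\eta_k$. Since $\gamma_j\ge\eta_j$, it follows that
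$$
\langle\gamma_je_j+\eta_jd_j,p\rangle\le\mu_j(\gamma_j^2-\eta_j^2)\qquad(j\ge k).
$$
For $k\le j\le N$, this inequality and (12) give
$$
\ell_{j+1}(p)=E_{j+1}+(1-\omega_j)\big(\ell_j(p)-E_j+\langle\gamma_je_j+\eta_jd_j,p\rangle\big)\le(1-\omega_j)\ell_j(p).
$$
Consequently,
$$
\varphi_{j+1}(p)^2-\varphi_j(p)^2=\ell_{j+1}(p)_+^2-(1-\omega_j)\ell_j(p)_+^2\le0.
$$
Thus $f(p)=\tilde f(p)$, and (9) shows that $f$ is a chain.

For the frame from Lemma 4.2, the output belongs to $V\cap Z_N$. Its error is at least $\ell_{N+1}(\hat x)=E_{N+1}$. ∎
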